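\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\Nn}{\mathcal N_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\mathrm i}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\opn}[1]{\Vert#1\Vert_{\rm op}}

\begin{document}

\title{Maximal angles between the copositive cone\\ and its two classical subcones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small \textbf{Abstract}.
The maximal angle between the positive semidefinite cone and the cone of nonnegative matrices is commonly used as a lower bound for the maximal angle between two copositive matrices of order $n$. We ask how much this bound loses, and which of the two cones is responsible. We prove that the maximal angle between two copositive matrices is
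\[
\pi-(1+o(1))\,\frac{\sqrt{8\log n}}{n^{1/4}},
\]
and that the same formula holds if one of the matrices is required to be positive semidefinite. If one of them is required to be nonnegative, the distance to $\pi$ has the much larger order $n^{-1/8}$. In particular, a question of Goldberg and Shaked-Monderer has a negative answer for all large $n$.

\bigskip
{\it Mathematics Subject Classification}: 52A40; 15B48; 90C26; 60B20

\smallskip
{\it Keywords}: Maximal angle; Critical angle; Copositive matrix; Completely positive matrix; Riesz product.}
\end{quote}

\section{Introduction}

This work deals with the maximal angle $\Theta(P,Q)$ between two closed convex cones $P$ and $Q$ of symmetric matrices of order $n$. Three cones are involved: the copositive cone $\Cn$, and its subcones $\Pn$ and $\Nn$ of positive semidefinite and of entrywise nonnegative matrices. The first one is computationally intractable, whereas the other two are easy to handle. It is therefore tempting to study the angles of $\Cn$ through the pair $(\Pn,\Nn)$.

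The problem of finding $\Theta(\Cn,\Cn)$ goes back to Hiriart-Urruty and Seeger \cite{HS}, who obtained the value $3\pi/4$ for $n=2$ and suggested that it might persist for all $n$. Goldberg and Shaked-Monderer \cite{GSM} showed instead that $\Theta(\Pn,\Nn)$, and hence $\Theta(\Cn,\Cn)$, tends to $\pi$. Their examples come from generalized quadrangles and approach $\pi$ at the rate $n^{-1/8}$. They also asked whether $\Theta(\Cn,\Cn)=\Theta(\Pn,\Nn)$ for every $n$ \cite[Section 6]{GSM}. Numerical lower bounds for $\Theta(\Pn,\Nn)$ were later obtained by Seeger and Sossa \cite{SeSo2}, by de Oliveira, Sessa and Sossa \cite[Section 6.3]{OSS}, who give the copositive cone as their motivation, and by Barbarino, Gillis and Sossa \cite{BGS}. As far as we know, no pair of copositive matrices with an angle exceeding $\Theta(\Pn,\Nn)$ has been reported, and the rate at which $\Theta(\Cn,\Cn)$ tends to $\pi$ has not been determined.

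The two-cone setting of \cite{OSS} suggests a question that seems to be new. In passing from $(\Cn,\Cn)$ to $(\Pn,\Nn)$ one makes two restrictions, and these can be made one at a time. What does each of them cost? We show that the first is free to leading order:
\begin{equation}\label{intro1}
\pi-\Theta(\Cn,\Cn)\;\sim\;\pi-\Theta(\Pn,\Cn)\;\sim\;\frac{\sqrt{8\log n}}{n^{1/4}},
\end{equation}
where $\sim$ means that the ratio tends to $1$. The second one, even on its own, halves the exponent: for large $n$,
\begin{equation}\label{intro2}
\frac{1.32}{n^{1/8}}\;\le\;\pi-\Theta(\Cn,\Nn)\;\le\;\pi-\Theta(\Pn,\Nn)\;\le\;\frac{1.42}{n^{1/8}}.
\end{equation}

The pairs that achieve \eqref{intro1} are built from a Gaussian matrix. The underlying estimate is of a kind familiar from the work of Kashin \cite{Ka} and of Garnaev and Gluskin \cite{GG} on widths, and from high-dimensional regression \cite{RWY}. The main contribution of this paper is the proof that no copositive pair does better, including in the constant. We test the two matrices on a sparse random vector, together with a second vector that favors the rows where the first one produces a large sum. This way of gaining a factor $\sqrt{\log n}$ is known in discrepancy theory \cite{ES}. The difficulty here is that the sharp constant requires two such vectors, one for each tail, with the same second moments. We obtain them by averaging Riesz products over a complex parameter.

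The plan is the following. Section~\ref{sec:def} fixes the notation and lists the results that we quote. Section~\ref{sec:N} proves \eqref{intro2}. The Gaussian construction is given in Section~\ref{sec:P}, and its optimality is established in Section~\ref{sec:C}. Section~\ref{sec:conc} summarizes the results and what remains open.

\section{Definitions and prerequisites}\label{sec:def}

The space $\mathcal S^n$ of symmetric matrices of order $n\ge2$ carries the inner product $\inner AB=\Tr(AB)$. The symbol $\norm\cdot$ stands for the Frobenius norm of a matrix or the Euclidean norm of a vector, and $\opn\cdot$ for the operator norm. We write $e_1,\dots,e_n$ for the canonical basis of $\R^n$ and $\one$ for the all-ones vector. Inequalities, absolute values, and positive and negative parts $x_+,x_-$ are taken entrywise. Throughout, $L:=\log n$ is the natural logarithm, and $o(1)$ refers to $n\to\infty$.

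The cone $\Cn:=\{A\in\mathcal S^n: x^\top Ax\ge0\text{ for all }x\ge0\}$ is pointed and contains $\Pn+\Nn$. Its dual $\Cn^\ast$ is the cone of completely positive matrices, that is, of finite sums of matrices $ww^\top$ with $w\ge0$ (see \cite{HS}). In particular, $\Cn^\ast\subseteq\Pn\cap\Nn$. Evaluating a copositive form at $\lambda x+y/\lambda$ and optimizing over $\lambda>0$, we get
\begin{equation}\label{copCS}
-x^\top Ay\le\sqrt{(x^\top Ax)(y^\top Ay)}\qquad\text{for all }A\in\Cn\text{ and }x,y\ge0.
\end{equation}

\begin{definition}[\cite{SeSo1,OSS}]
Let $P$ and $Q$ be nonzero closed convex cones. The \emph{maximal angle} $\Theta(P,Q)$ is the largest value of $\arccos\inner uv$ over unit vectors $u\in P$ and $v\in Q$. A pair attaining it is \emph{antipodal}. A pair of unit vectors $(u,v)\in P\times Q$ is \emph{critical}, and its angle is a \emph{critical angle}, if
\begin{equation}\label{crit}
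v-\inner uv u\in P^\ast\quad\text{and}\quad u-\inner uv v\in Q^\ast .
\end{equation}
\end{definition}

The relations \eqref{crit} are the first-order optimality conditions, so every antipodal pair is critical. We shall use the following published results.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:GSM} \cite[Section 5]{GSM}. If $p$ is a prime power and $n\ge(p+1)(p^3+1)$, then $\cos\Theta(\Pn,\Nn)\le-\sqrt{p^2+1}/(p+1)$.
\item\label{F:SF} Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT}. If two almost surely bounded Gaussian processes satisfy $\E X_a=\E Y_a$ and $\E(X_a-X_b)^2\le\E(Y_a-Y_b)^2$ for all $a,b$, then $\E\sup_aX_a\le\E\sup_aY_a$.
\item\label{F:Poin} Gaussian Poincar\'e inequality \cite[Chapter 3]{BLM}. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.
\item\label{F:Hoef} Hoeffding's inequality \cite[Chapter 2]{BLM}. A sum of $m$ independent variables with values in $[-b,b]$ deviates from its mean by $s$ or more with probability at most $2\exp(-s^2/(2mb^2))$.
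\item\label{F:Meh} Mehler's formula \cite[Section 18.18]{NIST}. Let $\omega$ be a standard Gaussian variable, let $\im=\sqrt{-1}$, and let ${\rm He}_j(x)=\E(x+\im\omega)^j$ be the Hermite polynomials. For $x\in\R$ and $0\le w<1$,
\[
\sum_{j\ge0}{\rm He}_j(x)^2\,\frac{w^j}{j!}=\frac1{\sqrt{1-w^2}}\exp\Big(\frac{x^2w}{1+w}\Big).
\]
\end{enumerate}

\section{Angles between copositive and nonnegative matrices}\label{sec:N}

We begin by showing that a nonnegative matrix cannot be too nearly opposite to any copositive matrix.

\begin{theorem}\label{th:N}
For every $n\ge2$, we have $\pi-\Theta(\Cn,\Nn)\ge\arctan(n^{-1/8})$. Moreover,
\[
\big(2\cdot3^{-3/8}-o(1)\big)n^{-1/8}\le\pi-\Theta(\Cn,\Nn)\le\pi-\Theta(\Pn,\Nn)\le\big(\sqrt2+o(1)\big)n^{-1/8}.
\]
\end{theorem}

\begin{proof}
Let $(u,v)$ be an antipodal pair of $(\Cn,\Nn)$, with angle $\theta$. We have $\pi/2<\theta<\pi$, because $\Cn$ is pointed and contains matrices with negative entries. Set $c:=-\cos\theta$, $s:=\sin\theta$, and
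\[
A:=cu,\qquad B:=v,\qquad M:=A+B.
\]
Then $\inner AB=-c^2$, $\inner MA=0$ and $\norm M=s$. By \eqref{crit}, we can write $M=\sum_kw_kw_k^\top$ with $w_k\ge0$.

The numbers $w_k^\top Aw_k$ are nonnegative and add up to zero, so they all vanish. From \eqref{copCS} with $x=e_i$ and $y=w_k$ we obtain $Aw_k\ge0$. Hence $0\le Bw_k\le Mw_k$, and
\[
\Tr(BMB)=\sum_k\norm{Bw_k}^2\le\sum_k\norm{Mw_k}^2=\Tr(M^3).
\]
Now apply \eqref{copCS} with $x=e_i$ and $y=Be_i$, use $A\le M$, and sum over $i$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{c4}
c^4=\inner AB^2\le\Tr(M)\Tr(BMB)\le\Tr(M)\Tr(M^3).
\end{equation}
Since $\Tr(M)\le\sqrt n\,s$ and $\Tr(M^3)\le s^3$, we get $s/c\ge n^{-1/8}$, which is the first claim.

To improve the constant, call an eigenvalue of $M/s$ large if it exceeds $n^{-1/4}$. There are at most $\sqrt n$ large eigenvalues. Let $\alpha$ and $\beta$ be the Euclidean norms of the large and of the remaining eigenvalues, so that $\alpha^2+\beta^2=1$. Then
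\[
\Tr(M)\le(n^{1/4}+\sqrt n\,\beta)s\quad\text{and}\quad\Tr(M^3)\le(\alpha^3+n^{-1/4})s^3.
\]
As $\alpha^3\beta\le3\sqrt3/16$, inequality \eqref{c4} yields $(c/s)^4\le(3\sqrt3/16+o(1))\sqrt n$. This proves the asymptotic lower bound.

For the upper bound, let $p$ be the largest prime with $(p+1)(p^3+1)\le n$. By the prime number theorem $p\sim n^{1/4}$, and \ref{F:GSM} gives $\sin^2\Theta(\Pn,\Nn)\le2p/(p+1)^2$.
\end{proof}

\section{Angles between semidefinite and copositive matrices}\label{sec:P}

The situation changes if we keep $\Pn$ and enlarge $\Nn$ to $\Cn$. The comparison of processes in the next proof is the classical one from \cite{Go}.

\begin{proposition}\label{prop:P}
We have $\pi-\Theta(\Pn,\Cn)\le(1+o(1))\sqrt{8L}\,n^{-1/4}$.
\end{proposition}

\begin{proof}
Let $d:=\lceil\sqrt n\,L\rceil$. Let $V\in\R^{d\times n}$, $g\in\R^d$ and $h\in\R^n$ have independent standard Gaussian entries. For unit vectors $u\in\R^d$ and $x\in\R^n$, put
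\[
X_{u,x}:=\inner u{Vx}-\sqrt L\,\norm x_1,\qquad Y_{u,x}:=\inner gu+\inner hx-\sqrt L\,\norm x_1 .
\]
These processes satisfy the hypotheses of \ref{F:SF}, because
\[
\norm{u-u'}^2+\norm{x-x'}^2-\norm{ux^\top-u'x'^\top}^2=2(1-\inner u{u'})(1-\inner x{x'})\ge0.
\]
If $\varphi$ denotes the standard Gaussian density, then
\[
\E(|h_1|-\sqrt L)_+^2=2\int_0^\infty s^2\varphi(s+\sqrt L)\,ds\le e^{-L/2}=n^{-1/2}.
\]
Consequently, the function $f(V):=\max_{\norm x=1}(\norm{Vx}-\sqrt L\,\norm x_1)$ satisfies
\[
\E f(V)\le\E\norm g+\E\norm{(|h|-\sqrt L\,\one)_+}\le\sqrt d+n^{1/4}.
\]
The variance of $f(V)$ is at most $1$ by \ref{F:Poin}, and $\norm V^2$ has mean $dn$ and variance $2dn$. By Chebyshev's inequality, with probability at least $1/2$ we have both
\[
f(V)\le b:=\sqrt d+n^{1/4}+2\quad\text{and}\quad\norm V^2\ge dn-\sqrt{8dn}.
\]
Fix such a $V$ and define
\[
B:=V^\top V,\qquad M:=2b^2I+2L\,\one\one^\top,\qquad A:=M-B.
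\]
Clearly $B\in\Pn$. Also $A\in\Cn$, since for every $x\ge0$,
\[
x^\top Bx\le\big(b\norm x+\sqrt L\,\norm x_1\big)^2\le2b^2\norm x^2+2L\inner\one x^2=x^\top Mx.
\]
From $b^2\sim\sqrt n\,L$ we get $\norm M^2=4b^4n+8b^2Ln+4L^2n^2\sim8L^2n^2$. As $B$ has rank at most $d$, we have $\norm B\ge\Tr(B)/\sqrt d\ge(1-o(1))n^{5/4}\sqrt L$. Thus
\[
\frac{\norm{A+B}}{\norm B}\le(1+o(1))\sqrt{8L}\,n^{-1/4}.
\]
For large $n$ this ratio is less than $1$. Then $A\neq0$, and the angle between $A$ and $-B$ is at most the arcsine of the ratio.
\end{proof}

\section{Angles between two copositive matrices}\label{sec:C}

In this section we show that Proposition~\ref{prop:P} cannot be improved, even if both matrices range over $\Cn$. Let $(A,B)$ be an antipodal pair of $(\Cn,\Cn)$, and set
\[
M:=\frac{A+B}{\norm{A+B}},\qquad Z:=\frac{A-B}{\norm{A+B}},\qquad q(x):=x^\top Mx,\qquad z_i:=Ze_i .
\]
Then
\begin{equation}\label{setup}
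\norm M=1,\qquad M\pm Z\in\Cn,\qquad\pi-\Theta(\Cn,\Cn)=2\arctan(1/\norm Z).
\end{equation}
Adding the two relations in \eqref{crit} shows that $M\in\Cn^\ast$. In particular, $M$ is positive semidefinite and nonnegative. Our task is to bound $\norm Z$ from above.

\subsection{Structure of an antipodal pair}

\begin{lemma}\label{lem:bil}
For all $x,y\in\R^n$, we have $|x^\top Zy|\le6\sqrt{q(|x|)\,q(|y|)}$. Consequently,
\begin{equation}\label{basic}
\norm{Zx}^2\le36\,q(|x|),\qquad\opn Z\le6,\qquad\norm{z_i}^2\le36M_{ii}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{setup}, $|x^\top Zx|\le q(x)$ for $x\ge0$. Since $M\in\Pn$, for $x,y\ge0$ we get
\[
2|x^\top Zy|\le q(x+y)+q(x)+q(y)\le3q(x)+3q(y).
\]
Replacing $(x,y)$ by $(\lambda x,y/\lambda)$ and optimizing gives $|x^\top Zy|\le3\sqrt{q(x)q(y)}$. For general vectors, split $x$ and $y$ into positive and negative parts and use $\sqrt{q(x_+)}+\sqrt{q(x_-)}\le\sqrt{2q(|x|)}$, which holds because $M\in\Nn$. Finally, \eqref{basic} follows from $q(|y|)\le\norm y^2$.
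\end{proof}

The next lemma says that, after a negligible modification, the columns of $Z$ have no large entries and each of them is almost orthogonal to all but a few of the others. The exponents of $L$ are chosen for convenience only.

\begin{lemma}\label{lem:reg}
For large $n$, there exist a set $R\subseteq\{1,\dots,n\}$ and unit vectors $a_i\in\R^n$, $i\in R$, with the following properties:
\begin{enumerate}[label=\rm(\alph*)]
\item $\sum_{i\notin R}\norm{z_i}^2=O(\sqrt n\,L^{-2})$, and $\norm{z_i}^2\le36L^{10}n^{-1/2}$ for $i\in R$;
\item $\inner\one{a_i}=0$, $\norm{a_i}_\infty\le4L^{26}n^{-1/2}$ and $\inner{a_i}{z_i}\ge(1-2L^{-2})\norm{z_i}$ for $i\in R$;
\item for each $i\in R$, at most $L^{16}$ indices $k\in R$ satisfy $|\inner{a_i}{a_k}|\ge3L^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: large entries.} Let $R_0:=\{i:M_{ii}\le L^{10}n^{-1/2}\}$. By \eqref{basic} and $\sum_iM_{ii}^2\le1$,
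\begin{equation}\label{R0}
\sum_{i\notin R_0}\norm{z_i}^2\le36\sqrt n\,L^{-10},\qquad\norm{z_i}^2\le36L^{10}n^{-1/2}\quad(i\in R_0).
\end{equation}
Let $Z'$ be obtained from $Z$ by setting to zero the rows and columns outside $R_0$. Then $\norm{Z-Z'}=O(n^{1/4}L^{-5})$. Let $H$ be the symmetric matrix that retains only those entries of $Z'$ whose absolute value exceeds $\tau:=L^{25}n^{-3/4}$. By \eqref{R0}, each row sum of $|H|$ is at most $36L^{10}n^{-1/2}/\tau$. Hence $\opn{\,|H|\,}\le36n^{1/4}L^{-15}$. Lemma~\ref{lem:bil} and the Cauchy--Schwarz inequality give
\[
\norm H^4=\Big(\sum_ie_i^\top ZHe_i\Big)^2\le36\Tr(M)\,\inner M{|H|^2}\le36\sqrt n\;\opn{\,|H|\,}\,\norm H,
\]
where $|H|^2$ is the matrix square of $|H|$. Therefore $\norm H=O(n^{1/4}L^{-5})$.

Put $W:=(I-\one\one^\top/n)(Z'-H)$. Its columns $w_i$ satisfy $\inner\one{w_i}=0$ and $\norm{w_i}_\infty\le2\tau$. Since $\norm{\one\one^\top Z/n}\le\opn Z\le6$,
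\begin{equation}\label{ZW}
\norm{Z-W}\le6+\norm{Z-Z'}+\norm H=O(n^{1/4}L^{-5}).
\end{equation}

\emph{Step 2: correlated columns.} Let $\gamma:=n^{-1/4}L^{-3}$ and $D:=\lceil L^{16}\rceil$. A set $N$ of exactly $D$ indices is called a \emph{cluster} if some unit vector $u$ satisfies $|\inner u{z_k}|\ge\gamma$ for all $k\in N$. In this case, \eqref{basic} applied to $x=\sum_{k\in N}{\rm sign}(\inner u{z_k})\,e_k$ gives $\gamma^2D^2\le36\,q(\one_N)$, where $\one_N$ is the indicator vector of $N$.

Take a maximal family $N_1,\dots,N_p$ of pairwise disjoint clusters, and let $T$ be its union. Then
\[
p\gamma^2D^2\le36\Big\langle M,\sum_{j=1}^p\one_{N_j}\one_{N_j}^\top\Big\rangle\le36D\sqrt p .
\]
It follows that $|T|=pD\le36^2/(\gamma^4D)=O(nL^{-4})$, and so
\begin{equation}\label{T}
\sum_{i\in T}\norm{z_i}^2\le36\sum_{i\in T}M_{ii}\le36\sqrt{|T|}=O(\sqrt n\,L^{-2}).
\end{equation}

\emph{Step 3: choice of $R$.} Define
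\[
R:=\big\{i\in R_0\setminus T:\ \norm{z_i}\ge n^{-1/4}L^{-1},\ \norm{z_i-w_i}\le L^{-2}\norm{z_i}\big\},\qquad a_i:=\frac{w_i}{\norm{w_i}}.
\]
The indices violating the first inequality contribute at most $\sqrt n\,L^{-2}$ to $\sum_i\norm{z_i}^2$. Those violating the second contribute at most $L^4\norm{Z-W}^2$. Together with \eqref{R0}--\eqref{T}, this proves (a).

For $i\in R$ we have $\norm{w_i}\ge\norm{z_i}/2$ and $\big\Vert a_i-z_i/\norm{z_i}\big\Vert\le2L^{-2}$, which gives (b). If $i,k\in R$ and $|\inner{a_i}{a_k}|\ge3L^{-2}$, then $|\inner{a_i}{z_k}|\ge L^{-2}\norm{z_k}\ge\gamma$. By maximality, $R$ contains no cluster. So for each $i$ there are at most $D-1\le L^{16}$ such indices $k$, which is (c).
\end{proof}

\subsection{Averaged Riesz products}

Fix $\kappa\in(0,1/2)$. From now on, the terms $O(\cdot)$ and $o(\cdot)$ may depend on $\kappa$. Set
\[
\sigma:=\sqrt{1-\kappa},\qquad t:=\sigma\sqrt L,\qquad m:=\lceil n^{1/4}\rceil .
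\]
With $\omega$ a standard Gaussian variable, we define for $\eta\in\R^m$
\begin{equation}\label{Psi}
\Psi(\eta):=\E_\omega\prod_{l=1}^m\big(1+(t+\im\sigma\omega)\eta_l\big)=\sum_{j=0}^mc_j\,S_j(\eta).
\end{equation}
Here $S_j$ is the elementary symmetric polynomial of degree $j$, and $c_j=\sigma^j{\rm He}_j(\sqrt L)$. Thus $\Psi$ is real, $c_0=1$ and $c_1=t$. By \ref{F:Meh}, the function $\mu(\rho):=\sum_{j\ge0}c_j^2\rho^j/j!$ equals $(1-w^2)^{-1/2}n^{w/(1+w)}$ whenever $w:=\sigma^2\rho\in[0,1)$. In particular,
\begin{equation}\label{mu}
\mu(3L^{-2})=1+o(1),\qquad\mu(1)=O(n^{1/2-\kappa/4}),\qquad\mu(1+\kappa)=O(n^{1/2}).
\end{equation}

The motivation for \eqref{Psi}, which is not needed in the proofs, is the classical fact that $j!\,S_j(\eta)$ behaves like ${\rm He}_j(\sum_l\eta_l)$ when the $\eta_l$ are small, independent, centered and of total variance $1$ \cite{RV}. So $\Psi$ imitates a narrow bump located at $\sum_l\eta_l\approx t$. The plain Riesz product $\prod_l(1+t\eta_l)$ has too large a second moment and would lose a factor $\sqrt2$ in the final result. The price of the complex parameter is that the sign of $\Psi$ is no longer evident.

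\begin{lemma}\label{lem:pos}
Let $h>0$, and let $\eta\in\R^m$ satisfy
\[
\norm\eta_\infty\le h,\qquad\sum_l\eta_l^2\le1+\kappa,\qquad h\Big(1+t+\Big|\sum_l\eta_l\Big|\Big)\le\frac{\kappa^4}8 .
\]
Then $\Psi(\eta)>0$.
\end{lemma}

\begin{proof}
For $|s|\le s_0:=\kappa^2/(4h)$ we have $1+s\eta_l\ge1-\kappa^2/4$. Hence the numbers $b_l(s):=\eta_l/(1+s\eta_l)$ satisfy
\begin{equation}\label{b}
|b_l(s)|\le2h,\qquad\sigma^2\sum_lb_l(s)^2\le\frac{1-\kappa^2}{(1-\kappa^2/4)^2}\le1-\frac{\kappa^2}2 .
\end{equation}
Consider $\phi(s):=s-t+\sigma^2\sum_lb_l(s)$. On $[-s_0,s_0]$ its derivative is $1-\sigma^2\sum_lb_l(s)^2\ge\kappa^2/2$, while $|\phi(0)|\le\kappa^4/(8h)=s_0\kappa^2/2$. Therefore $\phi$ has a zero $s$ in this interval. Write $b_l:=b_l(s)$ and $\lambda:=(s-t)/\sigma=-\sigma\sum_lb_l$.

For any polynomial $f$, a shift of the line of integration gives $\E f(\omega)=e^{\lambda^2/2}\,\E[f(\omega-\im\lambda)e^{\im\lambda\omega}]$. Applying this to \eqref{Psi}, we find
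\[
\Psi(\eta)=e^{\lambda^2/2}\prod_l(1+s\eta_l)\cdot\E G(\omega),\qquad G(\omega):=\prod_l(1+\im\sigma\omega b_l)\,e^{-\im\sigma\omega b_l}.
\]
The factor in front of $\E G(\omega)$ is positive. By \eqref{b}, we have $1\le|G(\omega)|\le e^{(1-\kappa^2/2)\omega^2/2}$. Moreover, $G(\omega)$ has the argument $\sum_l(\arctan(\sigma\omega b_l)-\sigma\omega b_l)$, whose absolute value is at most $\frac13\sum_l|\sigma\omega b_l|^3\le h|\omega|^3$. Using $\cos\xi\ge1-|\xi|$, we obtain
\[
{\rm Re}\,\E G(\omega)\ge1-\frac h{\sqrt{2\pi}}\int_\R|\omega|^3e^{-\kappa^2\omega^2/4}\,d\omega=1-\frac{16h}{\sqrt{2\pi}\,\kappa^4}\ge1-\frac2{\sqrt{2\pi}}>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:neg}
Let $\eta_1,\dots,\eta_m$ be independent random variables with mean $0$, variance $1/m$, and $|\eta_l|\le h:=4L^{26}m^{-1/2}$. If $n$ is large enough in terms of $\kappa$, then $\E[\Psi(\eta)_-^2]\le1/n$.
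\end{lemma}

\begin{proof}
For large $n$ we have $h(1+t)\le\kappa^4/16$. By Lemma~\ref{lem:pos}, the event $\Psi(\eta)<0$ then forces $\sum_l\eta_l^2>1+\kappa$ or $|\sum_lh\eta_l|>\kappa^4/16$. The terms of both sums are bounded by $h^2$, and $mh^4=O(L^{104}n^{-1/4})$. So \ref{F:Hoef} gives $\mathbb P(\Psi(\eta)<0)\le\exp(-n^{1/5})$ for large $n$.

Write $\Psi=\Psi'+\Psi''$, where $\Psi'$ collects the terms of \eqref{Psi} with $j\le L^2$. From $c_j^2\le j!\,\mu(1)$ and $|S_j(\eta)|\le m^j/j!$ we get $|\Psi'(\eta)|\le\exp(O(L^3))$. The variables $S_j(\eta)$ are pairwise orthogonal, with $\E S_j(\eta)^2=\binom mjm^{-j}\le1/j!$. Hence, by \eqref{mu},
\[
\E\,\Psi''(\eta)^2\le\sum_{j>L^2}\frac{c_j^2}{j!}\le(1+\kappa)^{-L^2}\mu(1+\kappa)=o(1/n).
\]
Altogether, $\E[\Psi(\eta)_-^2]\le2\exp(O(L^3)-n^{1/5})+2\,\E\,\Psi''(\eta)^2=o(1/n)$.
\end{proof}

\subsection{The asymptotic formula}

\begin{theorem}\label{th:main}
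As $n\to\infty$,
\[
\pi-\Theta(\Cn,\Cn)\sim\pi-\Theta(\Pn,\Cn)\sim\frac{\sqrt{8\log n}}{n^{1/4}}.
\]
\end{theorem}

\begin{proof}
Since $\Theta(\Pn,\Cn)\le\Theta(\Cn,\Cn)$, Proposition~\ref{prop:P} and \eqref{setup} give
\begin{equation}\label{Zlow}
\norm Z\ge(1-o(1))\,\frac{n^{1/4}}{\sqrt{2L}},
\end{equation}
and it is enough to prove the reverse asymptotic inequality. Take $R$ and $(a_i)_{i\in R}$ from Lemma~\ref{lem:reg}. Let $r\in\R^n$ have entries $r_i:=\norm{z_i}$ for $i\in R$, and $r_i:=0$ otherwise. By Lemma~\ref{lem:reg}(a) and \eqref{Zlow}, we have $\norm r\sim\norm Z$.

\emph{Step 1: the test vectors.} Let $\nu_1,\dots,\nu_m$ be independent and uniformly distributed on $\{1,\dots,n\}$. For $i\in R$, define $\eta^i\in\R^m$ by $\eta^i_l:=\sqrt{n/m}\,\inner{a_i}{e_{\nu_l}}$. With $\rho_{ik}:=\inner{a_i}{a_k}$, we have
\[
\E\,\eta_l^i=0,\qquad\E\,\eta^i_l\eta^k_l=\rho_{ik}/m,\qquad|\eta^i_l|\le4L^{26}m^{-1/2}.
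\]
Thus Lemma~\ref{lem:neg} applies to both $\eta^i$ and $-\eta^i$. Define random vectors $x,y^\pm,u^\pm\in\R^n$ by
\[
x:=\frac{n^{1/4}}{\sqrt m}\sum_{l=1}^me_{\nu_l},\qquad y_i^\pm:=\frac{r_i}{\norm r}\,\Psi(\pm\eta^i),\qquad u^\pm:=x+y^\pm,
\]
with $y_i^\pm:=0$ for $i\notin R$. For $i,k\in R$, their second moments are
\begin{align}
\E\,xx^\top&=n^{-1/2}\Big(I+\frac{m-1}n\one\one^\top\Big),\label{xx}\\
\E\,y_i^\pm x&=\frac{r_i}{\norm r}\,n^{-1/4}\Big(\sqrt{m/n}\;\one\pm t\,a_i\Big),\label{xy}\\
\E\,y_i^+y_k^+=\E\,y_i^-y_k^-&=\frac{r_ir_k}{\norm r^2}\sum_{j=0}^m\binom mj c_j^2\Big(\frac{\rho_{ik}}m\Big)^j\le\frac{r_ir_k}{\norm r^2}\,\mu(|\rho_{ik}|).\label{yy}
\end{align}
Indeed, \eqref{xx} is immediate. Formula \eqref{xy} follows from $\E[\Psi(\pm\eta^i)\mid\nu_l]=1\pm t\eta^i_l$. For \eqref{yy}, independence shows that $\E\,S_j(\eta^i)S_{j'}(\eta^k)$ vanishes for $j\ne j'$ and equals $\binom mj(\rho_{ik}/m)^j$ for $j=j'$. Changing the signs of $\eta^i$ and $\eta^k$ multiplies the latter by $(-1)^{2j}=1$.

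\emph{Step 2: copositivity.} The matrices $C=M\pm Z$ are copositive and satisfy $\opn C\le7$. Therefore $u^\top Cu\ge-2u_+^\top Cu_-\ge-14\norm u\norm{u_-}$ for every $u\in\R^n$. Since $x\ge0$, Lemma~\ref{lem:neg} gives $\E\norm{(u^\pm)_-}^2\le1/n$. By \eqref{xx}, \eqref{yy} and \eqref{mu}, we also have $\E\norm{u^\pm}^2=O(\sqrt n)$. We test $M-Z$ on $u^+$ and $M+Z$ on $u^-$, add, and take expectations. This gives
\begin{equation}\label{test}
\E\big[(u^+)^\top Zu^+-(u^-)^\top Zu^-\big]\le\E\big[q(u^+)+q(u^-)\big]+O(n^{-1/4}).
\end{equation}

\emph{Step 3: the left-hand side of \eqref{test}.} The terms $x^\top Zx$ cancel. By \eqref{yy}, so do the expectations of $(y^\pm)^\top Zy^\pm$. By \eqref{xy} and Lemma~\ref{lem:reg}(b), what is left is
\begin{equation}\label{left}
2\,\E\,x^\top Z(y^+-y^-)=\frac{4t\,n^{-1/4}}{\norm r}\sum_{i\in R}r_i\inner{a_i}{z_i}\ge(4-o(1))\,t\,n^{-1/4}\norm Z .
\end{equation}

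\emph{Step 4: the right-hand side of \eqref{test}.} Again by \eqref{yy},
\[
\E\big[q(u^+)+q(u^-)\big]=2\,\E q(x)+2\,\E q(y^+)+2\,\E\,x^\top M(y^++y^-).
\]
Let $\alpha$ and $\beta$ be the norms of the diagonal and the off-diagonal parts of $M$, so that $\alpha^2+\beta^2=1$. From \eqref{xx} and \eqref{xy},
\begin{gather*}
\E q(x)\le n^{-1/2}(\Tr(M)+m)\le\alpha+o(1),\\
\E\,x^\top M(y^++y^-)=2n^{-1/4}\sqrt m\,\frac{\one^\top Mr}{\sqrt n\,\norm r}\le2n^{-1/4}\sqrt m=o(1).
\end{gather*}
Since $M\ge0$, formula \eqref{yy} gives
\[
\E q(y^+)\le\norm r^{-2}\sum_{i,k\in R}M_{ik}\,r_ir_k\,\mu(|\rho_{ik}|).
\]
The pairs with $|\rho_{ik}|<3L^{-2}$ lie off the diagonal. By the Cauchy--Schwarz inequality, they contribute at most $\mu(3L^{-2})\beta=\beta+o(1)$. By Lemma~\ref{lem:reg}(c) there are at most $nL^{16}$ other pairs, so the corresponding entries $M_{ik}$ add up to at most $\sqrt n\,L^8$. By Lemma~\ref{lem:reg}(a), \eqref{mu} and \eqref{Zlow}, these pairs contribute at most
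\[
36L^{18}\mu(1)/\norm r^2=O(L^{19}n^{-\kappa/4})=o(1).
\]
Hence the right-hand side of \eqref{test} is at most $2(\alpha+\beta)+o(1)\le2\sqrt2+o(1)$.

Comparing this with \eqref{left} and recalling that $t=\sqrt{(1-\kappa)L}$, we arrive at
\[
\limsup_{n\to\infty}\frac{\sqrt{2L}}{n^{1/4}}\,\norm Z\le\frac1{\sqrt{1-\kappa}}.
\]
The left-hand side does not depend on $\kappa$, and letting $\kappa\to0$ finishes the proof.
\end{proof}

Our first corollary answers the question of \cite{GSM} quoted in the introduction.

\begin{corollary}
For all large $n$, we have $\Theta(\Cn,\Cn)>\Theta(\Pn,\Nn)$. Moreover, in every antipodal pair of $(\Cn,\Cn)$, neither matrix belongs to $\Nn$, and at least one lies outside $\Pn+\Nn$.
\end{corollary}

\begin{proof}
Theorems~\ref{th:N} and~\ref{th:main} give $\Theta(\Cn,\Cn)>\Theta(\Cn,\Nn)$ for large $n$, which proves the first two claims. For the last one, let $X_1+Y_1$ and $X_2+Y_2$ be unit matrices at an angle $\theta>0$, with $X_i\in\Pn$ and $Y_i\in\Nn$. Put $X:=X_1+X_2$, $Y:=Y_1+Y_2$ and $\theta_0:=\Theta(\Pn,\Nn)$. Since $\inner{X_1}{X_2}\ge0$ and $\inner{Y_1}{Y_2}\ge0$,
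\[
2\sin(\theta/2)\le\norm{X_1-X_2}+\norm{Y_1-Y_2}\le\norm X+\norm Y .
\]
On the other hand, $\inner XY\ge\cos\theta_0\,\norm X\norm Y$ implies
\[
2\cos(\theta/2)=\norm{X+Y}\ge\cos(\theta_0/2)\,(\norm X+\norm Y).
\]
Thus $\cot(\theta/2)\ge\cos(\theta_0/2)$. By Theorem~\ref{th:N}, $\pi-\theta\ge n^{-1/8}$ for large $n$, so the pair is not antipodal.
\end{proof}

The second corollary uses the known symmetry between the critical angles of a cone and those of its dual \cite{IS,SeSo1}.

\begin{corollary}
The smallest nonzero critical angle of $(\Cn^\ast,\Cn^\ast)$ is $(1+o(1))\sqrt{8\log n}\;n^{-1/4}$.
\end{corollary}

\begin{proof}
Let $(u,v)$ be a critical pair of $(P,Q)$ with angle $\theta\in(0,\pi)$. Let $u'\in P^\ast$ and $v'\in Q^\ast$ be the two vectors in \eqref{crit}, divided by $\sin\theta$. They are unit vectors with $\inner{u'}{v'}=-\cos\theta$, and
\[
v'-\inner{u'}{v'}u'=(\sin\theta)\,u,\qquad u'-\inner{u'}{v'}v'=(\sin\theta)\,v.
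\]
So $\pi-\theta$ is a critical angle of $(P^\ast,Q^\ast)$. Applying this to $\Cn$ and to $\Cn^\ast$, we see that the angle in the statement is $\pi-\Theta(\Cn,\Cn)$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have measured what is lost when the maximal angle of the copositive cone is estimated through its two classical subcones. The findings are these: a) the distance from $\Theta(\Cn,\Cn)$ to $\pi$ is asymptotic to $\sqrt{8\log n}\,n^{-1/4}$; b) this is achieved, to leading order, by pairs in which one matrix is positive semidefinite of rank about $\sqrt n\log n$; c) requiring one matrix to be nonnegative raises the distance to the order $n^{-1/8}$. Hence, even an exact computation of $\Theta(\Pn,\Nn)$ would not reveal the true rate for the copositive cone.

The comparison between these angles is asymptotic, and our error terms decay slowly. It says nothing about the orders $n\le60$ treated numerically in \cite{OSS}, and we do not know the least $n$ for which $\Theta(\Cn,\Cn)>\Theta(\Pn,\Nn)$. We also leave open the exact constant for $\Theta(\Cn,\Nn)$ in Theorem~\ref{th:N}, and whether $\Theta(\Pn,\Cn)$ and $\Theta(\Cn,\Cn)$ are equal for every $n$.

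\end{document}
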